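\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cge}{\trianglerighteq}
\newcommand{\cle}{\trianglelefteq}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sz}{sc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Exact Semidefinite Representations from Approximate Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positively curved convex set defined by polynomials is the projection of a
linear matrix inequality (LMI), but the existence proofs do not tell how large
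the LMI has to be. We show that this is a question about coarse approximation.
Any lifted LMI which approximates the set to an accuracy inverse polynomial in
its dimension and condition number can be replaced by an exact one. The size
grows by a factor polynomial in the condition number and in the cost of
evaluating the defining polynomials. This gives exact lifts of polynomial size
under overlapping sparsity, with no sum of squares hypothesis. For smooth sets
which are not algebraic, the same method turns coarse approximations into
exponentially accurate ones.
\end{abstract}

\section{Introduction}

A convex set $S\subseteq\re^n$ has a {\it semidefinite (SDP) representation of
size $r$} if
\[
S=\Big\{x\in\re^n:\ \exists\, w,\ \ A+\sum_i x_iB_i+\sum_j w_jC_j\succeq 0\Big\}
\]
for real symmetric $r\times r$ matrices $A,B_i,C_j$. Let $\sz(S)$ be the least
such $r$. Often it is much easier to find a representable set close to $S$.
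With $\mathbb B$ the Euclidean unit ball, put
\[
\sz_\eta(S)=\min\{\sz(S'):\ S\subseteq S'\subseteq S+\eta\mathbb B\}.
\]
For a convex body and $\eta>0$ this is always finite. On the other hand,
Scheiderer \cite{Sch18} showed that $\sz(S)$ can be infinite for a
semialgebraic convex body.

Two kinds of positive results are known for $S=\{g_1\ge0,\dots,g_m\ge0\}$.
If the $g_i$ are sos-concave, the moment relaxation of Lasserre \cite{Las} and
Parrilo is exact \cite{HN10}. Helton and Nie \cite{HN08} reduced its size when
the $g_i$ split over disjoint groups of variables. The second kind of result
needs no sums of squares.

\begin{theorem}[\cite{HN09}]\label{thm:HN}
Let $S=\{g_1\ge0,\dots,g_m\ge0\}$ be compact and convex with nonempty
interior, where the $g_i$ are polynomials. Suppose that at each
$y\in\partial S$ with $g_i(y)=0$, the gradient $\nabla g_i(y)$ is nonzero and
$\nabla^2g_i(y)$ is negative definite on $\nabla g_i(y)^\perp$. Then
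$\sz(S)<\infty$.
\end{theorem}

Kriel and Schweighofer \cite{KS} proved finite convergence of Lasserre's
hierarchy under hypotheses of this type. Scheiderer \cite{Sch25} proved that
$2\times2$ blocks suffice when the boundary is Nash-smooth and positively
curved. None of these arguments relates the size it produces to the best
possible one, and the difficulty of predicting the size is pointed out at the
end of \cite{HN08}.

\medskip\noindent
{\bf Question:} {\it What determines the size of the smallest SDP
representation of a positively curved set?}
\medskip

To answer this we need two parameters. Let $n\ge2$ and $Q=[0,1]^n$. Throughout,
\begin{equation}\label{eq:S}
S=\{x\in Q:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}
\end{equation}
is convex with nonempty interior. The $g_i$ need not be concave. For
$\kappa\ge2$, we call $S$ {\it $\kappa$-conditioned} if every $g_i$ and its
partial derivatives of order at most three are bounded by $\kappa$ in absolute
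value on $Q$, and
\begin{equation}\label{eq:curv}
-\nabla^2g_i(y)+\kappa\,\nabla g_i(y)\nabla g_i(y)^T\succeq\kappa^{-1}I
\qquad\text{whenever } y\in\partial S,\ g_i(y)=0 .
\end{equation}
By Finsler's lemma and compactness, every set in Theorem~\ref{thm:HN} is
$\kappa$-conditioned for some $\kappa$, once it is scaled into $Q$.

A polynomial $g$ has {\it complexity at most $s$} if it is the last term of a
sequence of at most $s$ polynomials, called gates, with the following
properties. The first $n$ gates are $x_1,\dots,x_n$. Every other gate is a real
constant, or the sum or product of two earlier gates. All gates are bounded by
$2^s$ in absolute value on $Q$. For instance, a polynomial of degree $d$ with
$t$ terms and coefficients bounded by $2^b$ has complexity
$O(tn\log(2d)+b)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $S$ is
$\kappa$-conditioned and $g_1,\dots,g_m$ are polynomials of complexity at most
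$s$, then
\[
\sz_\eta(S)\ \le\ \sz(S)\ \le\ m\,(s\kappa)^C\,\sz_\eta(S),
\qquad\text{where }\ \eta=(n\kappa)^{-C}.
\]
\end{theorem}

The accuracy $\eta$ does not depend on $m$, on $s$ or on the degrees. When
$m,s,\kappa$ are polynomial in $n$, the set $S$ has an exact lift of polynomial
size if and only if it has an $\eta$-approximate lift of polynomial size. The
approximation may come from any source, for example a linear program obtained
by discretization. In the other direction, every superpolynomial lower bound
for exact lifts of such sets is also a lower bound for approximate lifts.
Lower bounds of both kinds have been studied \cite{FS,LRS,PP}, but we know of
no earlier general theorem which passes from approximate lifts to exact ones.

The difficulty is that $\partial S$ consists of exponentially many nearly
quadratic patches, so one cannot afford a separate LMI for each patch. After
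the preliminaries of Section~\ref{sec:fact}, Section~\ref{sec:glue} shows how
to join all the patches at polynomial cost. Its tool is a randomized equality
test whose error bound has a small semidefinite certificate.
Section~\ref{sec:taylor} gives a small certificate for Taylor's formula.
Section~\ref{sec:curv} proves Theorem~\ref{thm:main} and a version for
non-algebraic sets. Section~\ref{sec:sparse} treats sparse polynomials whose
groups of variables overlap. All implied constants are absolute unless we say
otherwise, and logarithms are to base two.

\section{SDP factorizations}\label{sec:fact}

A {\it kernel} is a real function $F(x,y)$ on a product of sets $X\times Y$.
A {\it rectangle} is a subset of the form $X'\times Y'$. The {\it ordinary
rank} of $F$ is the dimension of the span of the functions $F(\cdot,y)$. Its
{\it positive semidefinite rank} $\rk F$ is the least $r$ such that
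\[
F(x,y)=\operatorname{tr}\big(A(x)B(y)\big)
\]
with positive semidefinite $r\times r$ matrices $A(x),B(y)$; see \cite{FGPRT}.
No regularity is required of the maps $A$ and $B$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\rk(F+G)\le\rk F+\rk G$ and $\rk(FG)\le\rk F\cdot\rk G$.
If $a,b\ge0$, then $\rk\big(a(x)b(y)\big)\le1$.
\item[(b)] If $F\ge0$ depends on $x$ only through a function with $N$ values,
then $\rk F\le N$.
\item[(c)] If $F_1,\dots,F_p$ have ordinary rank at most $N$, and $q_y$ is a
positive semidefinite quadratic form for each $y$, then
$\rk q_y(F_1,\dots,F_p)\le pN$.
\item[(d)] If $F$ has ordinary rank at most $N$ and $|F|\le\beta$, then
$\rk(N\beta\pm F)\le2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Direct sums and Kronecker products give (a), and (b) follows from (a). In (c),
write $(F_1,\dots,F_p)^T=L(y)\phi(x)$ with $\phi(x)\in\re^{pN}$. Take
$A=\phi\phi^T$, and let $B$ be the matrix of $q_y\circ L(y)$. For (d), choose an
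Auerbach basis of the span of the $F(\cdot,y)$ in the supremum norm. It gives
$F=\sum_{i=1}^Na_i(x)b_i(y)$ with $|a_i|\le1$ and $|b_i|\le\beta$. Now use
\[
2(\beta\pm a_ib_i)=(1+a_i)(\beta\pm b_i)+(1-a_i)(\beta\mp b_i).\qedhere
\]
\end{proof}

We say that $F\cge G$ holds {\it with size $r$} if $\rk(F-G)\le r$. Suppose we
combine several such inequalities linearly, with nonnegative coefficients
which may depend on $y$. By (a), the size of the result is at most the sum of
their sizes, and an inequality which is used many times is counted only once.
In particular, sizes add along a chain of inequalities.

The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas
\cite{GPT}, which extends that of Yannakakis \cite{Yan}. We recall the proof.

\begin{lemma}\label{lem:GPT}
Let $\ell_y$, $y\in Y$, be affine functions on $\re^n$. Let
$X\subseteq\re^n$, and let $F(x,y)=\ell_y(x)$ on $X\times Y$.
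\begin{enumerate}
\item[(a)] If $X\subseteq S'$ and all $\ell_y$ are nonnegative on $S'$, then
$\rk F\le\sz(S')+1$.
\item[(b)] If $X$ has nonempty interior, there is a set $S'\supseteq X$ with
$\sz(S')\le\rk F$ on which all $\ell_y$ are nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict the pencil which represents $S'$ to the affine hull of its
feasible set, and remove its common kernel. The resulting pencil $A(x,w)$ is
strictly feasible. By SDP duality,
$\ell_y(x)=c_y+\operatorname{tr}(A(x,w)B_y)$ on that affine hull, with
$c_y\ge0$ and $B_y\succeq0$. Choose one feasible $w$ for each $x\in X$.

(b) Given a factorization of $F$, let $S'$ consist of those $x$ for which some
$Z\succeq0$ satisfies $\ell_y(x)=\operatorname{tr}(ZB(y))$ for all $y$. These
equations define an affine space of pairs $(x,Z)$ which projects onto $\re^n$.
Parametrizing it gives an SDP representation.
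\end{proof}

\section{Gluing local certificates}\label{sec:glue}

Suppose that every element of $X$ and of $Y$ carries a label
$(b_1,\dots,b_N)\in\{0,1\}^N$. Put
\[
\chi_k(x,y)=|b_k(x)-b_k(y)|,\qquad \chi=\chi_1+\dots+\chi_N .
\]
Both $\chi_k$ and $1-\chi_k$ are sums of two indicators of rectangles. Call a
rectangle {\it separated} if some $\chi_k$ is identically $1$ on it.

We would like to treat the cases $\chi=0$ and $\chi\ne0$ separately, but the
indicator of $\chi=0$ can have ordinary rank $2^N$. The next lemma provides a
substitute. It uses the low degree extension of \cite{BFLS} and error reduction
by expander walks \cite{AKS}. Both are classical. What we need in addition is
part (iii), a small certificate for the error bound.

\begin{lemma}\label{lem:eq}
For $0<\eps\le1/2$ there are a kernel $w$ and a number
$r\le(N/\eps)^{O(1)}$ such that
\begin{enumerate}
\item[(i)] $\rk w\le r$;
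\item[(ii)] $1-w$ is a nonnegative combination of at most $r$ indicators of
separated rectangles;
\item[(iii)] $\rk\big((\eps-w)\chi_k\big)\le r$ for $k=1,\dots,N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By appending zero bits we may assume $N\ge16$. A {\it parity test} is the
indicator of the event that $\sum_{k\in I}b_k(x)$ and $\sum_{k\in I}b_k(y)$
differ modulo $2$, for a fixed set $I$.

{\it Step 1.} We find parity tests $\psi_1,\dots,\psi_U$, with
$U\le N^{O(1)}$, whose average $\bar\psi$ satisfies
\begin{equation}\label{eq:gap}
\bar\psi\cge\tfrac14\chi_k\quad\text{with size }N^{O(1)},\qquad k=1,\dots,N.
\end{equation}
Let $d=\lceil\log N/\log\log N\rceil$ and $l=\lceil\log N/\log d\rceil$. Let
$q$ be the power of two with $2dl\le q<4dl$. Then $d$ and $l$ are
$O(\log N/\log\log N)$, and $\log q=O(\log\log N)$. Hence
$q^{d+l}\le N^{O(1)}$.

Place the bits of a label at the leaves of a complete $d$-ary tree of height
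$l$, with zeros at unused leaves. Given $t\in\ff_q^l$, assign to a node of
height $j$ the value $\sum_{i=0}^{d-1}z_it_j^i\in\ff_q$, where
$z_0,\dots,z_{d-1}$ are the values of its children. Let $f_\nu(x,y)$ be the
fraction of $t$ for which the node $\nu$ has different values for $x$ and $y$.

Let $\nu$ have height $j$, let $\nu'$ be a child of $\nu$, and fix all
coordinates of $t$ except $t_j$. Consider the kernel
\[
(\text{fraction of $t_j$ for which the values at $\nu$ differ})
-(1-d/q)\cdot\one[\text{the values at $\nu'$ differ}].
\]
It is nonnegative, since a nonzero polynomial of degree less than $d$ has fewer
than $d$ roots. It depends on $x$ only through the values of the $d$ children,
so its positive semidefinite rank is at most $q^d$. Averaging over the other
coordinates of $t$ gives $f_\nu\cge(1-d/q)f_{\nu'}$ with size $q^{d+l}$. Along
the path from the $k$th leaf to the root we obtain
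\[
f_{\rm root}\cge(1-d/q)^l\chi_k\cge\tfrac12\chi_k .
\]
For each $t$, compose the value of the root with each $\ff_2$-linear map
$\ff_q\to\ff_2$. This gives $q^{l+1}$ parity tests with average
$\frac12f_{\rm root}$, and proves \eqref{eq:gap}.

{\it Step 2.} By repeating all tests equally often, we may assume that $U$ is a
square. Take a fixed power of the Margulis--Gabber--Galil graph
\cite[Section 8]{HLW}. It is a regular multigraph on $\{1,\dots,U\}$ of
constant degree $\Delta$, whose normalized adjacency matrix $G$ satisfies
$\|Gv\|\le\frac13\|v\|$ for $v\perp\one$. Here $\|v\|^2=U^{-1}\sum_uv_u^2$, and
$\bar v$ will denote the average of the entries of $v$. Define vectors of
kernels by
\[
v^{(0)}=\one,\qquad v^{(j+1)}=ZGv^{(j)},\qquad
Z=\operatorname{diag}(1-\psi_1,\dots,1-\psi_U).
\]
Let $L$ be least with $(7/8)^L\le\eps^2$, and let $w$ be the average of the
entries of $v^{(L)}$. Thus $w$ is the average of
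$\prod_{j=1}^L(1-\psi_{u_j})$ over the $U\Delta^{L-1}$ walks
$(u_1,\dots,u_L)$. Each product is a sum of $2^L$ indicators of rectangles.
Since $L=O(\log(1/\eps))$, this proves (i).

Every parity test is a sum of $O(N^2)$ indicators of separated rectangles, by
the binary search of \cite{KW}. Indeed, if the parities of $x$ and $y$ on $I$
are specified and differ, then specifying them on one half of $I$ identifies a
half on which they differ. After $\lceil\log N\rceil$ steps one bit is left.
Now (ii) follows from
\[
1-\prod_{j}(1-\psi_{u_j})=\sum_j\psi_{u_j}\prod_{i<j}(1-\psi_{u_i}).
\]

{\it Step 3.} Let $v=v^{(j)}$ with $j<L$, and put $e=G(v-\bar v\one)$, so that
$Gv=\bar v\one+e$. Since $\psi_u$ and $\chi_k$ take only the values $0$ and
$1$, expanding gives
\begin{align*}
\chi_k\Big(\tfrac78\|v\|^2-\|ZGv\|^2\Big)
={}&\frac{\chi_k}{U}\sum_u\Big(\tfrac16(1-\psi_u)(\bar v-6e_u)^2+7\psi_ue_u^2\Big)\\
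&+\tfrac76\chi_k\,\bar v^2\big(\bar\psi-\tfrac14\chi_k\big)
+\chi_k\Big(\tfrac78\|v-\bar v\one\|^2-7\|e\|^2\Big).
\end{align*}
The last bracket is a positive semidefinite quadratic form in $v$, because
$7/9<7/8$. The entries of $v^{(j)}$ have ordinary rank at most $(2\Delta)^j$.
So Lemma~\ref{lem:rules} and \eqref{eq:gap} show that the right side has
positive semidefinite rank $(N/\eps)^{O(1)}$. Chaining these $L$ inequalities
gives $\chi_k\|v^{(L)}\|^2\cle\eps^2\chi_k$. Finally,
\[
2\eps(\eps-w)=\big(\eps^2-\|v^{(L)}\|^2\big)+\|v^{(L)}-\eps\one\|^2 .
\]
Multiplying by $\chi_k$ proves (iii).
\end{proof}

We record two consequences. By (ii), every kernel $F$ satisfies
\begin{equation}\label{eq:far}
\rk\big((1-w)F\big)\le r\max_k\rk(\chi_kF).
\end{equation}
By (ii) and (iii), with size $O(r)$,
\begin{equation}\label{eq:dom}
1-w\ \cge\ (1-w)\chi_k\ \cge\ (1-\eps)\chi_k .
\end{equation}

\begin{theorem}\label{thm:glue}
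Let $M\ge\gamma>0$ and $R\ge1$. Suppose that a kernel $K$ satisfies
\[
\rk(K+M\chi)\le R,\qquad \rk\big(\chi_k(K-\gamma)\big)\le R\quad(k=1,\dots,N).
\]
Then $\rk K\le R\,(2NM/\gamma)^{O(1)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:eq} with $\eps=\gamma/(2NM)$, and write
\[
K=w(K+M\chi)+(1-w)(K-\gamma)+\big(\gamma(1-w)-Mw\chi\big).
\]
The first two terms have positive semidefinite rank at most $rR$, by (i) and
\eqref{eq:far}. For the third, average \eqref{eq:dom} over $k$ and use (iii):
\[
\gamma(1-w)\ \cge\ \frac{\gamma}{2N}\chi\ =\ M\eps\chi\ \cge\ Mw\chi .\qedhere
\]
\end{proof}

The same test lets us compute with labels. Our Boolean circuits have fan-in
two, and their inputs count as gates.

\begin{theorem}\label{thm:bool}
If $\beta:\{0,1\}^N\to\{0,1\}$ has a Boolean circuit with $N'$ gates, then
\[
|\beta(b(x))-\beta(b(y))|\ \cle\ 2\chi\qquad\text{with size }(2N')^{O(1)}.
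\]
\end{theorem}

Adding triangle inequalities gate by gate gives this with an exponentially
large constant in place of $2$. That argument underlies a theorem of Hrube\v{s}
\cite{Hru} on nonnegative rank and circuit size. We need a small constant,
because Theorem~\ref{thm:glue} costs a power of $M$.

\begin{proof}
Order the gates so that the inputs come first and each gate follows its
arguments. Extend the labels by the values of all gates, so that $\chi_k$ is
defined for $k\le N'$. We keep $\chi=\chi_1+\dots+\chi_N$. For $N\le j\le N'$,
let $w_j$ be the kernel of Lemma~\ref{lem:eq} for the first $j$ bits, with
$\eps=1/(2N')$. All sizes below are $(2N')^{O(1)}$.

Let $j>N$. For $k<j$ we have $\chi_k(\eps-w_{j-1})\cge0$ by (iii). This also
holds for $k=j$: if gate $j$ has arguments $k',k''$, then
$\chi_j=\chi_j\chi_{k'}+\chi_j(1-\chi_{k'})\chi_{k''}$. Therefore
$(1-w_j)(\eps-w_{j-1})\cge0$ by \eqref{eq:far}, and
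\[
(1-w_{j-1})-(1-\eps)(1-w_j)=w_j(1-w_{j-1})+(1-w_j)(\eps-w_{j-1})\cge0 .
\]
Next, for $k\le N$ we have $\chi_k(\chi-1)=\chi_k(\chi-\chi_k)\cge0$. So (i) and
\eqref{eq:far} give $\chi\cge(1-w_N)\chi\cge1-w_N$. Chaining these inequalities
with \eqref{eq:dom}, we get for every gate $k$
\[
\chi\ \cge\ (1-\eps)^{N'-N}(1-w_{N'})\ \cge\ (1-\eps)^{N'}\chi_k\ \cge\
\tfrac12\chi_k .\qedhere
\]
\end{proof}

\section{Structured Taylor expansion}\label{sec:taylor}

For $x,y\in Q$ write $h=x-y$. For a function $\phi$ write
$\delta\phi=\phi(x)-\phi(y)$. The labels of the previous section will be binary
digits. Fix an integer $J\ge1$, put $p=2n(J+1)+1$, and let
$a\in\{0,1/p,\dots,(p-1)/p\}$ be a shift. For $1\le k\le n$ and
$0\le i,j\le J$ define
\[
b_{ki}(x)=\lfloor2^i(x_k+a)\rfloor\bmod2,\qquad
\chi_{ki}=|\delta b_{ki}|,\qquad
\chi^{(j)}=\sum_{k=1}^n\sum_{i=0}^j\chi_{ki}.
\]
Let $\langle t\rangle$ be the distance from $t$ to $\zz$, and let
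$\theta_i=1/(8n(i+1)^2)$. The points which stay away from the jumps of all
digits form the set
\[
Y_a=\{y\in Q:\ \langle2^i(y_k+a)\rangle\ge\theta_i\ \text{ for }
1\le k\le n,\ 0\le i\le J\}.
\]
All kernels in this section are defined on $Q\times Y_a$. The proof of the
next lemma uses repeated folding, as in Ben-Tal and Nemirovski \cite{BN}.

\begin{lemma}\label{lem:digits}
The $p$ sets $Y_a$ cover $Q$. For each $a$ and each $j\le J$,
\[
\chi^{(j)}\ \cle\ 100\,n^2(j+1)^4\,4^j\,|h|^2\qquad\text{with size }(nJ)^{O(1)}.
\]
\end{lemma}

\begin{proof}
Fix $y,k,i$. Since $p$ is odd, the $p$ numbers $2^i(y_k+a)$ are equally spaced
modulo $1$. So at most $2\theta_ip+1$ shifts violate the condition for $(k,i)$.
In total at most $\pi^2p/24+n(J+1)<p$ shifts are excluded.

For the inequality, let $t=x_k+a$ and
$\sigma(x)=\frac14-\langle2^{i-1}t-\frac14\rangle$. Then $\sigma\ge0$ where
$b_{ki}=0$, and $\sigma\le0$ where $b_{ki}=1$. Also
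$|\sigma|=\frac12\langle2^it\rangle$, so $|\sigma|\ge\theta_i/2$ on $Y_a$. Hence
\[
(\delta\sigma)^2-\tfrac14\theta_i^2\chi_{ki}
=(1-\chi_{ki})(\delta\sigma)^2
+\chi_{ki}\Big(\sigma(x)^2+2|\sigma(x)||\sigma(y)|
+\big(\sigma(y)^2-\tfrac14\theta_i^2\big)\Big)\cge0
\]
with size $O(1)$.

The number $t'=(t-2^{-i-1})/4$ satisfies $\langle t'\rangle=|t'|$ and
$2^{i+1}t'=2^{i-1}t-\frac14$. For all real $u$ we have
$\langle2u\rangle=\frac12-|2\langle u\rangle-\frac12|$. So $\sigma$ is obtained
from $x_k$ by $i+2$ absolute values, interlaced with affine maps whose slopes
have product $\pm2^{i-1}$. Any function $\phi$, with positive and negative
parts $\phi_\pm$, satisfies
\[
(\delta\phi)^2-(\delta|\phi|)^2=4\phi_+(x)\phi_-(y)+4\phi_-(x)\phi_+(y)\cge0 .
\]
Therefore $(\delta\sigma)^2\cle4^{i-1}h_k^2$, and so
$\chi_{ki}\cle4^i\theta_i^{-2}h_k^2$ with size $O(i+1)$. Now sum over $k$
and $i$.
\end{proof}

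In the rest of this section $s\ge n$, and {\it small} means bounded by a fixed
polynomial in $s$, $J$ and $\log\kappa$. A function on $Q$ has {\it level $j$}
if its values are rational with a fixed denominator, and its numerator is
computed from the digits $b_{ki}$, $i\le j$, by a small Boolean circuit.

\begin{lemma}\label{lem:level}
Let $\phi$ have level $j$, with $|\phi|\le\alpha$. Let $F$ have ordinary rank
at most $N$, with $|F|\le\beta$. If $N$ is small, then with small size
\[
\pm F\,\delta\phi\ \cle\ 8N\alpha\beta\,\chi^{(j)} .
\]
\end{lemma}

\begin{proof}
Expand the positive and negative parts of the numerator in binary. This gives
$\phi=\sum_\nu\lambda_\nu\phi_\nu$ with $\sum|\lambda_\nu|\le4\alpha$, where
the $\phi_\nu$ are a small number of Boolean functions of the digits, each with
a small circuit. The kernel $\delta\phi_\nu$ is $1$ on one rectangle, $-1$ on
another, and $0$ elsewhere. So Lemma~\ref{lem:rules}(d) and
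Theorem~\ref{thm:bool} give
$\pm F\delta\phi_\nu\cle N\beta|\delta\phi_\nu|\cle2N\beta\chi^{(j)}$.
\end{proof}

Say that a Boolean circuit {\it computes $g$ to $B$ bits} if, given
$x\in Q\cap2^{-B}\zz^n$ in binary, it returns in binary a number within
$2^{-B}$ of $g(x)$.

\begin{theorem}\label{thm:taylor}
There are $j_0$ and $M\ge1$, depending only on $n$ and $\kappa$, with
$2^{j_0},M\le(n\kappa)^{O(1)}$, such that the following holds. Let $g$ be a
$C^3$ function on $Q$ whose partial derivatives of orders $0$ to $3$ are
bounded by $\kappa$, and put
\[
T(x,y)=g(x)-g(y)-\nabla g(y)^Th-\tfrac12h^T\nabla^2g(y)h .
\]
\begin{enumerate}
\item[(a)] If $g$ is a polynomial of complexity at most $s$, there is a $J$
with $j_0\le J\le(s+\log\kappa)^{O(1)}$ such that, for every shift and with
small size,
\[
T\ \cle\ \kappa^{-1}|h|^2+M\chi^{(j_0)} .
\]
\item[(b)] If $J\ge j_0$, and a Boolean circuit with $s$ gates computes $g$ to
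$10J$ bits, then for every shift and with small size,
\[
T\ \cle\ \kappa^{-1}|h|^2+M\chi^{(j_0)}+M2^{-J}.
\]
\end{enumerate}
\end{theorem}

The point of (a) is that $M$ depends only on the derivatives of $g$, although
the gates which compute $g$ may be exponentially large and may cancel.

\begin{proof}
We write $\Lambda$ for various quantities bounded by $\kappa n^{O(1)}$, and $W$
for various quantities bounded by $2^{s^{O(1)}}$. Neither depends on $J$.
Define points $c_j(x)\in Q$, called corners, by $c_{-1}=0$ and
\[
c_j(x)_k=\max\{0,\ 2^{-j}\lfloor2^j(x_k+a)\rfloor-a\},\qquad 0\le j\le J .
\]
Put $d_j=c_j-c_{j-1}$. The entries of $x-c_j(x)$ and of $d_j$ lie in
$[0,2^{-j}]$, and those of $d_j$ have level $j$.

{\it Step 1: quadratic models.} For each corner $c$ we construct a quadratic
polynomial $\hat g_c(\xi)$. Its coefficients will lie in $16^{-J}\zz$, will be
computed from $c$ by a small Boolean circuit, and will be within $8^{-J}$ of
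the Taylor coefficients of $g(c+\xi)$.

In case (b), round $c$ to $10J$ bits and take finite differences with step
$2^{-\lfloor10J/3\rfloor}$, directed into $Q$. The error is
$O(n\kappa2^{-10J/3})$. This is at most $8^{-J}/2$ if $j_0$ is at least a large
constant times $\log(n\kappa)$. Then round to $16^{-J}\zz$.

In case (a), define $\hat u_c$ for each gate $u$ in turn. For a variable or a
constant, round the coefficients of $u(c+\xi)$ to $16^{-J}\zz$. For a sum, add
the two models. For a product, multiply them, discard the terms of degree three
and four, and round. By the product rule, the derivatives of order at most two
of all gates are bounded by $2^{O(s^2)}$ on $Q$. As long as the errors are at
most $1$, each gate multiplies them by at most $2^{O(s^2)}$ and adds at most
$16^{-J}$. So if $2^J\ge W$, all errors are at most $W16^{-J}\le8^{-J}$, and
all coefficients are bounded by $W$. In particular they have a small number of
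bits, so the computation has a small Boolean circuit.

{\it Step 2: jumps of the models.} Let $P_j^x(z)=\hat g_{c_j(x)}(z-c_j(x))$, and
define quadratic polynomials $q_j^x$ by
\[
P_j^x(z)-P_{j-1}^x(z)=q_j^x(z-c_j(x)),\qquad 0\le j\le J.
\]
The coefficients of $q_j^x$ have level $j$ as functions of $x$. By Taylor's
theorem and Step~1, those of degree $e$ are bounded by $\Lambda2^{-(3-e)j}$.
Put $\xi_j=x-c_j(x)$, so that $x-c_j(y)=\xi_j+\delta c_j$. Since $P_{-1}^x$
does not depend on $x$,
\[
P_J^x(x)-P_J^y(x)=\sum_{j=0}^J\Big[(q_j^x-q_j^y)(\xi_j)
-\nabla q_j^y(\xi_j)^T\delta c_j
-\tfrac12\delta c_j^T(\nabla^2q_j^y)\,\delta c_j\Big].
\]
Substitute $\delta c_j=\sum_{i\le j}\delta d_i$ and expand in coordinates.
Every resulting term has the form $F\delta\phi$ of Lemma~\ref{lem:level}, with
$N\le n+1$:
\begin{itemize}
\item In the first summand, $\phi$ is a coefficient of $q_j$ and $F$ is a
monomial in $\xi_j$. The level is $j$, and $\alpha\beta\le\Lambda8^{-j}$.
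\item In the second, $\phi$ is an entry of $d_i$ with $i\le j$. The level is
$i$, and $\alpha\beta\le\Lambda2^{-i}4^{-j}$.
\item In the third, a term contains entries of $\delta d_i$ and $\delta d_{i'}$
with $i\le i'\le j$. Let $\phi$ be the entry of $d_i$. The level is $i$, and
$\alpha\beta\le\Lambda2^{-i-i'-j}$.
\end{itemize}
Summing the geometric series in $j$ and $i'$, we obtain
\[
P_J^x(x)-P_J^y(x)\ \cle\ \Lambda\sum_{i=0}^J8^{-i}\chi^{(i)} .
\]
For $i\le j_0$ use $\chi^{(i)}\cle\chi^{(j_0)}$, and for $i>j_0$ use
Lemma~\ref{lem:digits}. We can choose $j_0=O(\log(n\kappa))$, large enough for
Step~1, so that $100n^2\Lambda\sum_{i>j_0}(i+1)^42^{-i}\le1/(3\kappa)$. Then,
with small size,
\begin{equation}\label{eq:jump}
P_J^x(x)-P_J^y(x)\ \cle\ \frac{|h|^2}{3\kappa}+\Lambda\chi^{(j_0)} .
\end{equation}

The kernel $T-\big(P_J^x(x)-P_J^y(x)\big)$ is the sum of $g(x)-P_J^x(x)$ and the
difference between $P_J^y(x)$ and the quadratic Taylor polynomial of $g$ at $y$.
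It has ordinary rank $O(n^2)$, and it is bounded by $\Lambda2^{-J}$. So
Lemma~\ref{lem:rules}(d) proves (b). It remains to remove this additive error
in case (a).

{\it Step 3: an exact formula for the error.} Let $c=c_J(x)$. For each gate
$u$, regard $u=u(c+2^{-J}\zeta)$ and $\hat u=\hat u_c(2^{-J}\zeta)$ as
polynomials in $\zeta$, and put $e_u=8^J(u-\hat u)$. For a constant gate, $e_u$
is a fixed number in $[-1,1]$. For a variable, $e_u$ is independent of $\zeta$,
lies in $[-1,1]$, and has level $J$ as a function of $x$. For the other gates,
\begin{equation}\label{eq:rec}
e_{u+v}=e_u+e_v,\qquad
e_{uv}=e_u\,(\hat v+8^{-J}e_v)+\hat u\,e_v+8^J(\hat u\hat v-\widehat{uv}).
\end{equation}
The last summand is a polynomial of degree at most four in $\zeta$. Its
coefficients have level $J$. They are bounded by $W$, because the discarded
terms carry a factor at most $8^{-J}$ and the rounding errors are at most
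$16^{-J}$.

List these coefficients, the coefficients of all $\hat u$, and the numbers
$e_{x_k}$ in a vector $\phi(x)$. It has $s^{O(1)}$ entries, all of level $J$
and bounded by $W$. By \eqref{eq:rec}, $e_g=E(\phi(x),\zeta)$ for a fixed
polynomial $E$, which is computed by a circuit with $s^{O(1)}$ constants, sums
and products. Thus for every $x\in Q$,
\begin{equation}\label{eq:exact}
g(z)=P_J^x(z)+8^{-J}E\big(\phi(x),\,2^J(z-c_J(x))\big)\qquad\text{for all }z\in\re^n .
\end{equation}
Put $\zeta(x)=2^J(x-c_J(x))\in Q$ and $\omega(x)=(\phi(x),\zeta(x))$. At
$\omega(x)$, the factor $\hat v+8^{-J}e_v$ in \eqref{eq:rec} equals $v(x)$,
which is bounded by $2^s$. It follows by induction that all gates of the
circuit for $E$ are bounded by $W$ at the points $\omega(x)$. By the chain rule
so is $\nabla E$.

{\it Step 4: bounding the error.} Use \eqref{eq:exact} at $x$ to express
$g(x)$, and at $y$ to express $g(y)$ and $\nabla g(y)$. Since
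$2^Jh=\delta\zeta+2^J\delta c_J$, we get
\begin{equation}\label{eq:three}
T=\big(P_J^x(x)-P_J^y(x)\big)
+\tfrac12h^T\big(\nabla^2P_J^y-\nabla^2g(y)\big)h+8^{-J}H,
\end{equation}
where, with all gradients taken at $\omega(y)$,
\[
H=D+\nabla_\phi E^T\delta\phi-2^J\nabla_\zeta E^T\delta c_J,\qquad
D=E(\omega(x))-E(\omega(y))-\nabla E^T\delta\omega .
\]

We claim that $D\cle W|\delta\omega|^2$ with small size. Let $u,v$ now denote
gates of the circuit for $E$, viewed as functions of $x$ through $\omega$.
Define $D_u$ in the same way as $D$. It vanishes for inputs and constants, and
\[
D_{u+v}=D_u+D_v,\qquad D_{uv}=u(y)D_v+v(y)D_u+\delta u\,\delta v .
\]
So $D$ is a combination of the kernels $\delta u\,\delta v$ of the product
gates, with coefficients which depend only on $y$ and are bounded by $W$. Each
of the inequalities
\begin{gather*}
\pm\delta u\,\delta v\cle(\delta u)^2+(\delta v)^2,\qquad
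(\delta(u+v))^2\cle2(\delta u)^2+2(\delta v)^2,\\
(\delta(uv))^2\cle2v(y)^2(\delta u)^2+2u(x)^2(\delta v)^2
\cle W\big((\delta u)^2+(\delta v)^2\big)
\end{gather*}
has size $O(1)$. Here we used $\delta(uv)=v(y)\delta u+u(x)\delta v$. The claim
is a nonnegative combination of these inequalities and of the inequalities
$(\delta u)^2\cge0$, with $O(1)$ of them for each gate.

Write $V$ for quantities bounded by $W(nJ)^{O(1)}$. By Lemmas~\ref{lem:level}
and~\ref{lem:digits}, each entry $\phi_\nu$ of $\phi$ and each entry $d_{ik}$ of
$d_i$ satisfies
\[
\pm\delta\phi_\nu\cle V4^J|h|^2,\quad (\delta\phi_\nu)^2\cle V4^J|h|^2,\quad
\pm\delta d_{ik}\cle V2^i|h|^2,\quad (\delta d_{ik})^2\cle V|h|^2 .
\]
By Lemma~\ref{lem:rules}(c),
\[
|\delta\zeta|^2\cle2\cdot4^J\big(|h|^2+|\delta c_J|^2\big),\qquad
|\delta c_J|^2\cle(J+1)\sum_i|\delta d_i|^2 .
\]
Together these give $H\cle V4^J|h|^2$. So the last term of \eqref{eq:three} is
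$\cle V2^{-J}|h|^2$. The matrix in the middle term has norm at most
$\Lambda2^{-J}$, so that term is $\cle\Lambda2^{-J}|h|^2$. Since $W$ does not
depend on $J$, some $J\le(s+\log\kappa)^{O(1)}$ satisfies $J\ge j_0$ and
$2^J\ge W$, and makes both coefficients at most $1/(3\kappa)$. Together with
\eqref{eq:jump}, this proves (a).
\end{proof}

\section{Positively curved sets}\label{sec:curv}

We apply Theorem~\ref{thm:glue} to the tangent inequalities of $S$. Taylor's
formula supplies its first hypothesis, and the approximate lift supplies the
second.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the second inequality needs proof. Let
$S\subseteq S'\subseteq S+\eta\mathbb B$ and $\sz(S')=R=\sz_\eta(S)$. Fix one of
the defining polynomials $g$, and put
\[
Y=\{y\in\partial S:\ g(y)=0\},\qquad K(x,y)=\nabla g(y)^T(x-y).
\]
Following an idea of \cite{HN10}, replace $g$ by
$\tilde g=g\,(1-\kappa g/4)^2$. Then $\tilde g\ge0$ on $S$. On $Y$ we have
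$\tilde g=0$ and $\nabla\tilde g=\nabla g$, and \eqref{eq:curv} gives
\[
\nabla^2\tilde g=\nabla^2g-\kappa\nabla g\nabla g^T\preceq-\kappa^{-1}I .
\]
The complexity of $\tilde g$ is $O(s+\log\kappa)$. Its derivatives of orders $0$
to $3$ are bounded on $Q$ by a number $\kappa'$, depending only on $\kappa$,
with $2\kappa\le\kappa'\le\kappa^{O(1)}$. If $T$ is the Taylor remainder of
$\tilde g$, then on $S\times Y$
\begin{equation}\label{eq:K}
K=\tilde g(x)-\tfrac12h^T\nabla^2\tilde g(y)h-T .
\end{equation}
Let $\rho=1/(\kappa\kappa'n^2)$. Since $|T|\le\kappa'n^{3/2}|h|^3/6$, we have
$K\ge|h|^2/(4\kappa)$ when $|h|\le\rho$. As $S$ is convex and $K$ is linear in
$h$, it follows that
\begin{equation}\label{eq:margin}
K(x,y)\ge\frac{|h|\min\{|h|,\rho\}}{4\kappa}\qquad\text{on }S\times Y .
\end{equation}

Take $j_0,M,J$ from Theorem~\ref{thm:taylor}(a), applied to $\tilde g$ and
$\kappa'$. Fix a shift $a$ and work on $S\times(Y\cap Y_a)$. By \eqref{eq:K} and
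Lemma~\ref{lem:rules},
\begin{equation}\label{eq:near}
\rk\big(K+M\chi^{(j_0)}\big)\le(s\kappa)^{O(1)} .
\end{equation}

Next put
\[
\tau=\min\{\rho,\ 2^{-j_0-1}\theta_{j_0}\},\qquad \gamma=\tau^2/(8\kappa).
\]
Both are at least $(n\kappa)^{-O(1)}$. So for large $C$ we have $\eta\le\tau$
and $\kappa\sqrt n\,\eta\le\gamma$. Fix a coordinate $k$ and let
$\iota(x)=\lfloor2^{j_0}(x_k+a)\rfloor$. For an integer $0\le l<2^{j_0+1}$
consider
\[
S'_l=\{x\in S':\ l\le2^{j_0}(x_k+a)\le l+1\},\qquad \sz(S'_l)\le R+2 .
\]
Let $x'\in S'_l$, and let $y\in Y\cap Y_a$ satisfy $\iota(y)\ne l$. By the
definition of $Y_a$, $|x'-y|\ge2\tau$. There is an $x\in S$ with
$|x-x'|\le\eta$, and then $|x-y|\ge\tau$. By \eqref{eq:margin},
\[
K(x',y)\ \ge\ K(x,y)-\kappa\sqrt n\,\eta\ \ge\ 2\gamma-\gamma=\gamma .
\]
Lemma~\ref{lem:GPT}(a) now shows that $K-\gamma$ has positive semidefinite rank
at most $R+3$ on the rectangle $\{\iota(x)=l\}\times\{\iota(y)\ne l\}$. These
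rectangles are disjoint, and they cover the support of $\chi_{ki}$ for every
$i\le j_0$. Hence
\begin{equation}\label{eq:farK}
\rk\big(\chi_{ki}(K-\gamma)\big)\le2^{j_0+2}(R+3),\qquad 1\le k\le n,\ \ 0\le i\le j_0 .
\end{equation}

By \eqref{eq:near}, \eqref{eq:farK} and Theorem~\ref{thm:glue}, with
$N=n(j_0+1)$, we get $\rk K\le R\,(s\kappa)^{O(1)}$ on $S\times(Y\cap Y_a)$. The
$p$ sets $Y_a$ cover $Y$, so a bound of the same form holds on $S\times Y$.

Now collect the affine functions $K(\cdot,y)$ of all $m$ polynomials, together
with the $2n$ affine functions which define $Q$. By Lemma~\ref{lem:GPT}(b), they
are all nonnegative on some set $S''\supseteq S$ with
$\sz(S'')\le mR\,(s\kappa)^{O(1)}$. We check that $S''=S$.

Let $x\in Q\setminus S$, and let $x^0$ be an interior point of $S$. Let $y$ be
the last point of $S$ on the segment from $x^0$ to $x$. The segment lies in $Q$,
so some $g_i$ vanishes at $y\in\partial S$. For this $g_i$, \eqref{eq:margin}
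gives
\begin{equation}\label{eq:sep}
K(x,y)=-\frac{|x-y|}{|x^0-y|}\,K(x^0,y)
\le-\frac{|x-y|\min\{|x^0-y|,\rho\}}{4\kappa}<0 .
\end{equation}
Thus $x\notin S''$.
\end{proof}

A set which is not semialgebraic has no exact lift. For such sets the same
proof reaches any accuracy $\eps$, at a cost which depends only on the work
needed to evaluate the $g_i$.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C$ with the following property. Let the $g_i$ in
\eqref{eq:S} be $C^3$ functions. Suppose that $S$ is $\kappa$-conditioned and
contains a ball of radius $1/\kappa$. Let $0<\eps<1$, and suppose that each
$g_i$ is computed to $\lceil C\log(n\kappa/\eps)\rceil$ bits by a Boolean
circuit with at most $s$ gates. Then
\[
\sz_\eps(S)\le m\,(s\kappa)^C\,\sz_\eta(S),\qquad\text{where }\ \eta=(n\kappa)^{-C}.
\]
\end{theorem}

\begin{proof}
Keep the notation of the previous proof. Choose $J\ge j_0$ with
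$J=O(\log(n\kappa/\eps))$ and $\eps':=M2^{-J}\le\eps\rho/(4\kappa)$. For large
$C$, the function $\tilde g$ is computed to $10J$ bits with $s^{O(1)}$ gates,
and $J\le s$ because inputs count as gates. Theorem~\ref{thm:taylor}(b) gives
\eqref{eq:near} with $K+\eps'$ in place of $K$. The proof of \eqref{eq:farK}
also applies to $K+\eps'$. So we obtain a set $S''$ of the required size with
$S\subseteq S''\subseteq Q$, on which $K(\cdot,y)\ge-\eps'$ for all $i$ and $y$.

Let $x\in S''\setminus S$. In \eqref{eq:sep}, take $x^0$ to be the center of the
given ball. Then $|x^0-y|\ge1/\kappa\ge\rho$, so
$|x-y|\le4\kappa\eps'/\rho\le\eps$.
\end{proof}

We illustrate the two theorems with some examples.

\begin{example}
Let $S$ be any set as in Theorem~\ref{thm:main}. Take a grid of mesh
$\eta/\sqrt n$, and let $S'$ be the convex hull of the grid cubes which meet
$S$. It is a projection of a simplex with $(n\kappa)^{O(n)}$ vertices. So
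Theorem~\ref{thm:HN} holds with the explicit bound
\[
\sz(S)\le m\,s^{O(1)}(n\kappa)^{O(n)} .
\]
\end{example}

\begin{example}\label{ex:ball}
Let $c$ be the center of $Q$, and let $S$ be defined by
\[
g(x)=\tfrac19-|x-c|^2+f(x).
\]
Here $f$ is any polynomial of complexity $s$ whose derivatives of orders $0$ to
$3$ are bounded by $n^{-C'}$ on $Q$. If the absolute constant $C'$ is large,
then $g$ is concave, $S$ is $2n$-conditioned, and a ball approximates $S$ within
$\eta$. Hence $\sz_\eta(S)\le n+1$ and $\sz(S)\le s^{O(1)}$. This holds even if
$f$ has exponentially many monomials.
\end{example}

\begin{example}
A power of $s$ is needed in Theorem~\ref{thm:main}. In Example~\ref{ex:ball}
take $n=2$, and choose $f$ of degree $d\ge2$ so that the $t=\binom{d+2}{2}$
coefficients of $g$ are algebraically independent over $\mathbb Q$. Then
$s=O(t)$, $\kappa=4$ and $\sz_\eta(S)\le3$. The Zariski closure of $\partial S$
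is the irreducible curve $g=0$. By quantifier elimination, this curve is defined
over the real closure of the field generated by the entries of any SDP
representation of $S$. A representation of size $r$ has $O(r^4)$ entries once
linearly dependent $C_j$ are removed. Comparing transcendence degrees gives
$\sz(S)=\Omega(s^{1/4})$.
\end{example}

\begin{example}
Fix a set $S$ as in Theorem~\ref{thm:smooth}, and suppose that $B$ bits of each
$g_i$ can be computed in time polynomial in $B$. Then $\sz_\eps(S)$ is bounded
by a polynomial in $\log(1/\eps)$, which depends on $S$. Approximations of this
quality were known for special sets, such as those built from the matrix
logarithm \cite{FSP}. Here the $g_i$ need not even be analytic.
\end{example}

\section{Overlapping sparsity}\label{sec:sparse}

The {\it graph} of a polynomial has the variables as vertices, and joins two
variables when they occur in a common monomial. The sparse representation of
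\cite{HN08} applies to sos-concave polynomials, and it uses one moment matrix
for each of several uncoupled groups of variables. Under positive curvature we
can drop sos-concavity and let the groups overlap along a tree. The only task
is to find an approximation. For this we discretize along a tree
decomposition, as in Bienstock and Mu\~noz \cite{BM}.

\begin{theorem}\label{thm:tree}
Let $S$ be as in Theorem~\ref{thm:main}. Suppose that each $g_i$ is concave on
$Q$ and has a graph of treewidth at most $k$. Suppose also that some
$x^0\in Q$ satisfies $g_i(x^0)\ge1/\kappa$ for all $i$. Then
\[
\sz(S)\le m^2\,s^{O(1)}\,(n\kappa)^{O(k+1)} .
\]
\end{theorem}

\begin{proof}
Let $N=\lceil n^2\kappa^2/\eta\rceil$, $\Gamma=Q\cap N^{-1}\zz^n$ and
$\beta=n\kappa/N$. Let $S_i$ be the set of means of the probability measures
$\mu$ on $\Gamma$ with $\int g_i\,d\mu\ge-\beta$.

Choose a tree decomposition of the graph of $g_i$ with at most $n$ bags, each
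with at most $k+1$ variables. The variables of a monomial form a clique, so they
lie in one bag. Hence the mean of $\mu$ and $\int g_i\,d\mu$ are linear
functions of the marginals of $\mu$ on the bags. Conversely, probability
measures on the bags which agree on the overlaps of adjacent bags are the
marginals of some $\mu$, obtained by sampling conditionally along the tree. So
$S_i$ is a projection of a polyhedron given by linear equations and at most
$n(N+1)^{k+1}+1$ linear inequalities.

Every $x\in S$ is an average of the vertices of a grid cube containing it, and
$g_i\ge-\beta$ at these vertices. Thus $S\subseteq S':=\bigcap_iS_i$. If
$x\in S'$, Jensen's inequality gives $g_i(x)\ge-\beta$ for all $i$. By
concavity, the point $(1-\kappa\beta)x+\kappa\beta x^0$ lies in $S$. Its
distance from $x$ is at most $\kappa\beta\sqrt n\le\eta$. As $S'$ has nonempty
interior, the equations can be eliminated, and
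$\sz_\eta(S)\le m\big(n(N+1)^{k+1}+1\big)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Consider $S=\{x\in Q:\ f(x)\le1\}$, where
\[
f(x)=\sum_{j=1}^{n-2}f_j(x_j,x_{j+1},x_{j+2})
\]
and the $f_j$ are polynomials whose degrees and coefficients are bounded
independently of $n$. Suppose that $\nabla^2f\succeq I$ on $Q$ and that
$f(x^0)\le0$ for some $x^0\in Q$. The $f_j$ need not be convex, and $f$ need not
be sos-convex. Here $k\le2$, while $s$ and $\kappa$ grow linearly in $n$. So $S$
has an exact SDP representation of size polynomial in $n$.
\end{example}

\section{Concluding remarks}

For positively curved sets, Theorem~\ref{thm:main} identifies the size of the
best exact SDP representation with that of the best coarse one, up to a factor
polynomial in $m$, $s$ and $\kappa$. Any structure which helps to approximate
such a set therefore also helps to represent it exactly. Bounded treewidth is
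one instance.

The exponents in our bounds are large, and we have not tried to reduce them.
The theorems bound the size of a representation; we do not claim that its
matrices can be found in polynomial time. Some hypothesis on the boundary is
needed, by \cite{Sch18}, but we do not know whether the factor $\kappa^C$ in the
size can be replaced by a power of $\log\kappa$. Our certificates also use
large semidefinite blocks, so the corresponding question for second-order cone
representations remains open.

\end{document}
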